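# A Crowd of Awakening Experts Needs Only One Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the *Awakening Crowd of Experts* (ACE) problem of Lunghi, Genalti, Marchesi and Castiglioni (2026), in which one expert joins the pool in each of $T$ rounds and the learner competes with the best ordering of the experts. For adversarial rewards, they obtain $\alpha$-regret $\mathcal O(\sqrt{\log(1/\alpha)}\,\alpha^{3/2}T\sqrt{\log\log T})$ through a hierarchy of regret minimizers. We prove the stronger bound $(e-1)\alpha^2T$ with a single potential function. The policy is exponential weights, with each newcomer starting at the largest current weight. It has no parameters, and the bound holds for all $\alpha\in[0,1]$ simultaneously. This matches their lower bound within a factor of $7$ and answers their open problem. As a corollary, the competitive ratio is constant whenever the optimal reward is linear in $T$. We also derive both of their stochastic upper bounds from one estimate.

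## 1. Introduction

The classical analysis of the *experts* problem (Littlestone & Warmuth, 1994; Freund & Schapire, 1997) has two steps. A good expert forces the total weight to become large, and the total weight can only grow when the learner earns reward. For *sleeping experts*, the benchmark is the best ordering of $K$ experts, and the optimal regret is $\widetilde\Theta(\sqrt{KT})$ (Kleinberg et al., 2010). This says nothing when $K=T$.

Lunghi et al. (2026) showed that guarantees remain possible with $K=T$ if experts arrive one at a time and stay. Their adversarial theorem, which accounts for most of their technical work, uses a construction with several layers. In this paper, we show that the classical two steps suffice, provided that the total weight is replaced by a convex combination of the total weight and the largest weight.

### 1.1. Motivating Applications

Lunghi et al. motivate ACE with platforms that repeatedly choose which comment or review to display while new ones are being posted. Such a platform rarely knows how long a discussion will last or how much reward is attainable. Their competitive-ratio guarantee requires the horizon and a lower bound on the optimal reward. Ours requires neither.

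### 1.2. Summary of Contributions and Techniques

Our Theorems 3.2 and 4.2 and Corollary 4.3 carry the same numbers as their counterparts in Lunghi et al. (2026). The main contribution is the proof of Theorem 4.2.

#### 1.2.1. Stochastic ACE

We keep the pessimistic policy of Lunghi et al. and recover its $\widetilde{\mathcal O}(\sqrt{\Upsilon^\star T})$ and $\widetilde{\mathcal O}(T^{2/3})$ regret bounds, where $\Upsilon^\star$ counts the experts used by an optimal ordering. The original proof is already short, and our simplification is modest. Adding a tolerance to their epoch argument yields both bounds, so their separate charging argument is not needed.

#### 1.2.2. Adversarial ACE

The original proof splits the benchmark into short and long intervals. Short intervals are handled by sampling a recent expert. Long intervals are handled by logarithmically many restarted learners with overlapping expert pools, combined by a meta-learner. Adaptive-regret theorems are invoked at both levels.

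We replace this policy by one run of exponential weights. Since a newcomer starts at the largest weight, the benchmark never loses weight when it switches. We therefore do not need to count its switches or examine its intervals. Each arrival multiplies our potential by at most $1+\mathcal O(\alpha)$, which gives the $\alpha^2T$ rate. The proof cites no regret bound and uses only the inequalities $1+x\le e^x$ and, for $x\in[0,1]$, $e^x-1\le(e-1)x$.

### 1.3. Related Works

The closest work is Lunghi et al. (2026). The model, the observation that orderings switch only to newcomers, the pessimistic policy, and the lower bounds quoted below are theirs. We know of no other proof of their adversarial theorem.

Our entry rule is not new. Dynamic Weighted Majority (Kolter & Maloof, 2007), an ensemble method for concept drift, rescales its weights so that the largest is one and inserts new experts at weight one. That method adds experts after mistakes and is evaluated empirically. The related AddExp algorithm (Kolter & Maloof, 2005) gives a newcomer a fixed fraction of the total weight and has mistake and loss bounds.

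In the *branching experts* model of Gofer et al. (2013), new experts split off from existing ones along a tree chosen by an adversary. Our policy can be viewed as treating every newcomer as a branch of the current leader.

Tracking with exponential weights goes back to Herbster & Warmuth (1998), and growing pools are studied by Shalizi et al. (2011) and Mourtada & Maillard (2017). The latter compete with *sequences of fresh experts*, which coincide with ordering policies in ACE. For exp-concave losses, they obtain regret $\mathcal O((k+1)\log T)$ against sequences with $k$ switches. In ACE, $k$ can be linear in $T$.

What we add is the potential in Equation (2) and the resulting bound, which does not depend on the number of switches. We are not aware of an earlier appearance of either.

## 2. The Awakening Experts Model

In this section, we fix the protocol and the benchmark, and recall the guarantees to be proved.

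### 2.1. The Protocol

We name experts by their arrival round, so that the pool at round $t$ is $[t]:=\{1,\dots,t\}$. The learner picks $I_t\in[t]$, earns $X_{I_t,t}$, and then observes the rewards $X_{i,t}\in[0,1]$ of all $i\in[t]$.

### 2.2. Learning Goal

For an ordering $\sigma$ of $[T]$, let $\pi_\sigma(t)$ be the highest-ranked expert in $[t]$. Define

$$
\mathrm{OPT}:=\max_\sigma\sum_{t=1}^T\mathbb E[X_{\pi_\sigma(t),t}],
\qquad
\mathrm{ALG}:=\sum_{t=1}^T\mathbb E[X_{I_t,t}].
$$

The *expected ordering $\alpha$-regret* of the learner's policy $\pi$ is

$$
\mathbb E[R_{\alpha,T}(\pi)]:=\alpha\,\mathrm{OPT}-\mathrm{ALG}.
$$

We write $R_T$ when $\alpha=1$.

**Stochastic ACE.** Rewards are independent across rounds, and those of expert $i$ are identically distributed with mean $\mu_i$. We denote by $\Upsilon^\star$ the number of distinct experts played by an optimal ordering.

**Adversarial ACE.** The rewards are arbitrary fixed numbers in $[0,1]$.

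### 2.3. Existing Results

For stochastic ACE, Lunghi et al. (2026) prove the two regret bounds recalled in Section 1.2.1. For adversarial ACE, their Theorem 4.2 provides a policy, depending on $\alpha$ and $T$, whose expected $\alpha$-regret is

$$
\mathcal O\Big(\sqrt{\log(1/\alpha)}\;\alpha^{3/2}\,T\sqrt{\log\log T}\Big). \tag{1}
$$

Their Corollary 4.3 deduces a competitive ratio of $\widetilde{\mathcal O}(\log\log T)$ when $\mathrm{OPT}\ge\beta T$ for a known constant $\beta$. None of our proofs relies on a result of their paper.

## 3. Stochastic ACE

In this section, we obtain both stochastic guarantees for the original pessimistic policy.

### 3.1. The Known Lower Bounds

Lunghi et al. (2026, Proposition 3.1) show that the worst-case regret of every policy is $\Omega(T^{2/3})$, and is $\Omega(\sqrt{\Upsilon^\star T})$ for each $\Upsilon^\star\le T^{1/3}$.

### 3.2. Two Upper Bounds From One Estimate

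> **Algorithm 1** Pessimistic policy $\pi_{LCB}$ (Lunghi et al., 2026)
>
> 1. Set $c=\sqrt{6\ln T}$ and play $I_1=1$.
> 2. At each round $t\ge2$, play an expert $i<t$ maximizing $LCB_{i,t}:=\widehat\mu_{i,t}-c/\sqrt{t-i}$, where $\widehat\mu_{i,t}$ is the average of $X_{i,i},\dots,X_{i,t-1}$.

**Theorem 3.2** (Upper Bounds for Stochastic ACE)**.** *For every $T\ge2$,*

$$
\mathbb E[R_T(\pi_{LCB})]\le\mathcal O\Big(\min\Big\{\sqrt{\Upsilon^\star T\ln T},\;T^{2/3}(\ln T)^{1/3}\Big\}\Big).
$$

*Proof Sketch.* Compare the learner with a reference expert that is replaced only when a newcomer's mean is higher by more than $\varepsilon$. If $k$ reference experts are used, the regret is at most $\varepsilon T+\mathcal O(\sqrt{kT\ln T})$. We have $k\le\Upsilon^\star$ when $\varepsilon=0$, and $k\le1+1/\varepsilon$ otherwise. Appendix A gives the full proof. $\square$

## 4. Adversarial ACE

In this section, we prove our main result. We first recall the lower bound that it matches.

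### 4.1. The Known Lower Bound

**Proposition 4.1** (Lunghi et al., 2026, Proposition 4.1)**.** *Let $\alpha\in(0,1)$ be such that $2/\alpha$ is an integer dividing $T$. Every policy has expected $\alpha$-regret at least $\alpha^2T/4$ on some adversarial instance.*

### 4.2. A Matching $\alpha$-Regret Bound

#### 4.2.1. The Policy

> **Algorithm 2** Newcomers tie with the leader ($\pi_{\max}$)
>
> Set $w_{1,1}=1$. For $t=1,2,\dots$:
>
> 1. Draw $I_t=i\in[t]$ with probability proportional to $w_{i,t}$.
> 2. Observe the rewards and set $w_{i,t+1}=w_{i,t}\,e^{X_{i,t}}$ for all $i\in[t]$.
> 3. Give the next expert the weight $w_{t+1,t+1}=\max_{i\in[t]}w_{i,t+1}$.

The weights do not depend on the learner's draws. We denote the largest weight, the total weight, and the learner's expected reward at round $t$ by

$$
M_t:=\max_{i\in[t]}w_{i,t},\qquad
W_t:=\sum_{i\in[t]}w_{i,t},\qquad
r_t:=\frac1{W_t}\sum_{i\in[t]}w_{i,t}X_{i,t}.
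$$

In particular, $\mathrm{ALG}=\sum_t r_t$.

#### 4.2.2. Why Mix the Maximum and the Sum?

The learner's reward controls the growth of $W_t$ in Line 2, but an arrival can double $W_t$. Arrivals leave $M_t$ unchanged, but $M_t$ can grow by a factor $e$ while the learner earns almost nothing. For $\lambda\in(0,1]$, we therefore use

$$
\Phi_t:=(1-\lambda)M_t+\lambda W_t,
\qquad\text{which satisfies}\qquad
M_t\le\Phi_t\quad\text{and}\quad W_t\le\Phi_t/\lambda. \tag{2}
$$

The parameter $\lambda$ appears only in the analysis.

#### 4.2.3. $\alpha$-Regret Guarantees

**Theorem 4.2** (Upper Bound for Adversarial ACE)**.** *For every $T\ge 1$ and every $\alpha\in[0,1]$,*

$$
\mathbb E[R_{\alpha,T}(\pi_{\max})]\le(e-1)\,\alpha^2\,T .
$$

*Proof.* Let $\lambda:=(e-1)\alpha$. The $\alpha$-regret is always at most $\alpha T$, which proves the claim if $\alpha=0$ or $\lambda>1$. So assume $\lambda\in(0,1]$.

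**The potential ends large.** Fix an optimal ordering and follow the weight of the expert it plays. This weight starts at $1$, and in round $t$ it is multiplied by $e^{x}$, where $x$ is the ordering's reward in that round. Between rounds, the ordering either keeps its expert or moves to the newcomer, since the rest of the pool is unchanged. The newcomer has the largest weight, so a move never decreases the weight being followed. Hence

$$
e^{\mathrm{OPT}}\le M_{T+1}\le\Phi_{T+1}. \tag{3}
$$

**The potential grows slowly.** Let $D_t$ be the total weight added in Line 2 of round $t$. By $e^x-1\le(e-1)x$ on $[0,1]$ and by (2),

$$
D_t=\sum_{i\in[t]}w_{i,t}\big(e^{X_{i,t}}-1\big)\le(e-1)\,r_tW_t\le\frac{r_t}{\alpha}\,\Phi_t .
$$

Line 2 raises the total weight by $D_t$. All increments are nonnegative, so it raises the largest weight by at most $D_t$, and thus the potential by at most $D_t$. Line 3 preserves the largest weight and adds $M_{t+1}\le M_t+D_t\le\Phi_t+D_t$ to the total. Therefore,

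$$
\Phi_{t+1}\le\Phi_t+D_t+\lambda M_{t+1}\le(1+\lambda)(\Phi_t+D_t)\le e^{\lambda+r_t/\alpha}\,\Phi_t. \tag{4}
$$

Since $\Phi_1=1$, inequalities (3) and (4) give $\mathrm{OPT}\le\lambda T+\mathrm{ALG}/\alpha$. Multiplying by $\alpha$ proves the theorem. $\square$

Theorem 4.2 implies the guarantee (1), now attained by $\pi_{\max}$. Indeed, for $0<\alpha\le1/2$ we have $\alpha\le\ln(1/\alpha)$, so $\alpha^2\le\sqrt{\ln(1/\alpha)}\,\alpha^{3/2}$, and the factor $\sqrt{\log\log T}$ is not needed. For $\alpha>1/2$, the factor $\log(1/\alpha)$ in (1) must be read as bounded below by a positive constant, since otherwise (1) would assert zero regret at $\alpha=1$, contradicting Proposition 4.1. In this range both bounds are of order $T$.

Because one policy serves every $\alpha$, we may choose $\alpha$ in hindsight.

**Corollary 4.3** (Competitive Ratio)**.** *On every adversarial instance, $\pi_{\max}$ satisfies*

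$$
\mathrm{ALG}\ge\frac{\mathrm{OPT}^2}{4(e-1)T}.
$$

*In particular, if $\mathrm{OPT}\ge\beta T$, then $\mathrm{ALG}\ge(\beta/7)\,\mathrm{OPT}$, without any knowledge of $\beta$.*

*Proof.* Apply Theorem 4.2 with $\alpha=\mathrm{OPT}/(2(e-1)T)\in[0,1]$, and note that $4(e-1)<7$. $\square$

## 5. Open Problem: The Optimal Constant

Lunghi et al. (2026, Section 5) ask whether $\alpha$-regret $\mathcal O(\alpha^cT)$ is attainable for some $c>1$. Theorem 4.2 attains $c=2$, and Proposition 4.1 rules out any larger exponent. The leading constant lies between $1/4$ and $e-1$, which leaves the following question.

*Is the minimax $\alpha$-regret equal to $(1/4+o(1))\,\alpha^2T$ when first $T\to\infty$ and then $\alpha\to0$?*

## A. Omitted Proof for Stochastic ACE

*Proof of Theorem 3.2.* Let $m_t:=\max_{i\le t}\mu_i$. No ordering earns more than $m_t$ in expectation at round $t$, and sorting by means attains $m_t$ at every round. Hence every optimal ordering attains $m_t$ at every round, and the expected regret is $\mathbb E\sum_t(m_t-\mu_{I_t})$.

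Fix $\varepsilon\ge0$ and define reference experts by $j_1:=1$ and

$$
j_t:=\begin{cases}t&\text{if }\mu_t>\mu_{j_{t-1}}+\varepsilon,\\ j_{t-1}&\text{otherwise.}\end{cases}
$$

For $i\le t$ we have $\mu_i\le\mu_{j_i}+\varepsilon\le\mu_{j_t}+\varepsilon$, so $m_t\le\mu_{j_t}+\varepsilon$. Let $L_1,\dots,L_k$ be the lengths of the maximal runs on which $j_t$ is constant.

Hoeffding's inequality (1963) states that the average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $u$ with probability at most $2e^{-2nu^2}$. By a union bound, with probability at least $1-T^{-10}$ we have $|\widehat\mu_{i,t}-\mu_i|\le c/\sqrt{t-i}$ for all $i<t\le T$. On this event, whenever $j_t<t$,

$$
\mu_{I_t}\ge LCB_{I_t,t}\ge LCB_{j_t,t}\ge m_t-\varepsilon-\frac{2c}{\sqrt{t-j_t}} .
$$

The $k$ rounds with $j_t=t$ cost at most $1$ each, and the complementary event contributes at most $T\cdot T^{-10}\le1$. Using $\sum_{n\le L}n^{-1/2}\le2\sqrt L$, then the Cauchy–Schwarz inequality and $k\le T$, we get

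$$
\mathbb E[R_T(\pi_{LCB})]\le1+\varepsilon T+k+4c\sum_{\ell=1}^k\sqrt{L_\ell}\le1+\varepsilon T+(1+4c)\sqrt{kT}. \tag{5}
$$

For $\varepsilon=0$, each reference expert is the unique best expert at its arrival, so every optimal ordering plays it. Thus $k\le\Upsilon^\star$, and (5) gives the first bound.

For $\varepsilon=(\ln T/T)^{1/3}\in(0,1]$, each replacement raises the reference mean by more than $\varepsilon$. Thus $k\le1+1/\varepsilon\le2/\varepsilon$, and (5) gives the second bound. $\square$
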